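\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tL}{\widetilde{\mathcal{L}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\one}{\mathbf{1}}

\title{The Price of Dropping the Dual Player\\ in Off-Policy Multi-agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider off-policy control with nonlinear function approximation, for one agent or a cooperative team. Value propagation and SBEED pose this task as a min-max problem, whereas supervised learning and standard consensus optimization solve minimization problems. We determine what is lost by giving up the maximizing player. A learner may submit $M$ arbitrary $[0,1]$-valued losses of $k$ consecutive transitions, over arbitrary parameter spaces, in $R$ adaptive rounds. It receives $\delta$-approximate global minimizers of their expectations. We prove that at horizon $H$, under Bellman completeness and polynomial coverage, the worst-case cost $M/\delta$ of finding a near-optimal policy is
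\[
H^{\Theta\left(H/(kR)+\sqrt{H/R}\right)}.
\]
One min-max problem solved to inverse polynomial accuracy suffices in the same setting. Thus no loss function, even on whole trajectories, replaces the dual player at polynomial cost, and every reduction to loss minimization at polynomial cost needs $\Omega(H)$ rounds.
\end{abstract}

\section{Introduction}

In supervised learning one writes down a loss and minimizes its expectation. This is also the form that decentralized optimization handles best: each agent holds a local loss, and the network minimizes the average under a consensus constraint \cite{hong}. Off-policy reinforcement learning has resisted this form. The expected squared temporal difference contains a variance term, and an unbiased estimate of the squared Bellman residual needs two independent transitions from the same state-action pair. This is the \emph{double sampling} problem \cite{baird}. A recent survey names the lack of a consistent global loss as a basic difference between reinforcement learning and supervised learning \cite[Section 3.2]{survey}.

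Two remedies are standard. Fitted $Q$-iteration (FQI) solves a sequence of regressions, one for each step of the horizon \cite{ernst}. Primal-dual methods keep a single objective and add a maximizing player who cancels the variance term \cite{antos,sbeed}. Qu et al.\ \cite{qu} take the second route in \emph{value propagation}, their algorithm for networked agents. It obliges them to extend the primal consensus method of \cite{hong} to a min-max problem, and their convergence theorem assumes that the inner maximization is solved accurately. They also ask, in an ablation study, what the dual part contributes, and they report that multi-step objectives perform better than one-step ones.

It is known that particular losses are biased. This leaves room for a better loss, which might use auxiliary networks, a latent model, importance weights or long trajectory segments. Such a loss would let agents learn by ordinary consensus minimization. In this paper we show that no such loss exists at polynomial accuracy, and we determine how much multi-step data and repeated minimization can help.

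\textbf{Contributions:}
\textbf{[1]} We prove a lower bound for all bounded losses of one trajectory. It assumes no convexity or smoothness, and it restricts neither the parameter space nor the map from parameters to policies. It holds under Bellman completeness and coverage of all policies, where FQI and the primal-dual objective both succeed.
\textbf{[2]} We give an algorithm that matches the bound up to a constant factor in the exponent, for every segment length $k$ and number of rounds $R$. Table~\ref{tab} lists the main cases.

\begin{table}[h]
\centering
\begin{tabular}{lc}
\toprule
Formulation & Worst-case cost (calls divided by accuracy)\\
\midrule
One min-max problem on transitions (known) & $\mathrm{poly}(H)$\\
Best single loss on transitions & $H^{\Theta(H)}$\\
Best single loss on whole trajectories & $H^{\Theta(\sqrt H)}$\\
Best $R$ rounds of $k$-step losses & $H^{\Theta(H/(kR)+\sqrt{H/R})}$\\
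\bottomrule
\end{tabular}
\caption{Cost of finding a $1/4$-optimal policy when the number of joint actions, the coverage coefficient and the log-size of the function class are polynomial in $H$.}
\label{tab}
\end{table}

\section{Preliminaries}

\textbf{MDP}~ There are $N$ agents, finite state spaces $\mathcal S_1,\dots,\mathcal S_{H+1}$, and a joint action space $\mathcal A=\prod_i\mathcal A^i$ of size $A$. At step $h$, agent $i$ receives a reward $r_h^i\ge0$, with $\sum_h r_h^i\le1$. The team reward is $r_h=\frac1N\sum_i r_h^i$. Policies may be randomized and may depend on the history. Let $J(\pi)=\E_\pi\sum_h r_h$ and $J^*=\max_\pi J(\pi)$. A policy is $\varepsilon$-optimal if $J(\pi)\ge J^*-\varepsilon$. For a function $f$ of a state and an action, put
\[
V_f(s)=\max_a f(s,a),\qquad (\cT_hf)(s,a)=\E[r_h+V_f(s_{h+1})\mid s_h=s,a_h=a].
\]

\textbf{Off-Policy Data}~ A data point is a trajectory $\tau$ of states, actions and rewards, generated with independent uniform actions. Let $\mu_h$ be the law of $(s_h,a_h)$ in the data and $d_h^\pi$ its law under $\pi$. We write $\|\cdot\|_{\mu_h}$ for the $L^2(\mu_h)$ norm. The learner knows finite classes $\cF_h$ of functions $\mathcal S_h\times\mathcal A\to[0,1]$, with $\cF_{H+1}=\{0\}$.

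\textbf{The Primal-Dual Objective}~ For $f,\rho\in\prod_h\cF_h$ and $\eta\in[0,1]$, let $y_h=r_h+V_{f_{h+1}}(s_{h+1})$ and
\begin{equation}\label{eq:pd}
\Phi_\eta(f,\rho)=\frac1H\sum_{h=1}^H\E\Big[\big(y_h-f_h(s_h,a_h)\big)^2-\eta\big(y_h-\rho_h(s_h,a_h)\big)^2\Big].
\end{equation}
This is the episodic, zero-temperature form of the objective in \cite{sbeed,qu}. To see this, substitute $f=V+\lambda\log\pi$ there, shift $\rho$ by $\lambda\log\pi$, and let the entropy weight $\lambda$ tend to $0$. The choice $\eta=0$ removes the dual player.

\section{Primal Methods}

We first define a model that contains every choice of bounded loss. We then give the method that turns out to be optimal in it.

\subsection{Multi-step losses}

Let $\tau_{h:h+k}$ be the part of $\tau$ from $s_h$ to $s_{\min\{h+k,H+1\}}$. A \emph{$k$-step loss} consists of a nonempty set $\Theta$ and a function
\[
\ell(\theta;\tau)=\sum_{h=1}^H\ell_h(\theta;\tau_{h:h+k})\in[0,1],\qquad\theta\in\Theta.
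\]
Its \emph{risk} is $\cL(\theta)=\E\,\ell(\theta;\tau)$. A \emph{$\delta$-minimizer} is any $\theta$ with $\cL(\theta)\le\inf\cL+\delta$. The range $[0,1]$ fixes the scale of $\delta$. For $k=H$, every bounded function of the parameter and the trajectory is allowed after rescaling.

The definition includes residual gradient, multi-step path consistency \cite{nachum}, importance-weighted returns, model-learning losses and their weighted combinations. It also includes any average of local losses under a consensus constraint.

\subsection{Rounds and cost}

A \emph{$(k,R,M,\delta)$-primal method}, with $\delta\in(0,1]$, works in at most $R$ rounds. In each round it submits some $k$-step losses, at most $M$ in total, and receives a $\delta$-minimizer of each. The losses may depend on earlier answers and on private randomness. The method has no other access to the MDP, and its computation is unlimited. At the end it outputs a policy. For example, FQI has $k=1$ and $R=M=H$.

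The method \emph{$\varepsilon$-solves} a family of MDPs if, for every MDP in the family and every rule for choosing $\delta$-minimizers, its output is $\varepsilon$-optimal with probability at least $1/2$. Its \emph{cost} is $M/\delta$. This is the total number of iterations if each call is served by a global solver with error guarantee $1/T$ after $T$ iterations.

\subsection{Blockwise primal algorithm}

Fix $j\le k$. Split the steps into $B=\lceil H/j\rceil$ consecutive blocks of length at most $j$. Block $t$ starts at step $h_t$, and $h_{B+1}=H+1$. Block $t$ has two variables. The first is a deterministic policy $\pi_t$ for its steps, greedy with respect to functions in the classes $\cF_h$. The second is a value function $V_t\in\{V_f:f\in\cF_{h_t}\}$. Put $V_{B+1}=0$ and
\[
I_t=\prod_{h\in\text{block }t}A\,\one[a_h=\pi_{t,h}(s_h)],\qquad
G_t^i=\sum_{h\in\text{block }t}r_h^i+V_{t+1}(s_{h_{t+1}}).
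\]
The policy loss and the value loss of the block are
\begin{equation}\label{eq:block}
\ell^{\rm pol}_t=\frac1N\sum_{i=1}^N I_t\Big(1-\frac{G_t^i}2\Big),\qquad
\ell^{\rm val}_t=\frac1N\sum_{i=1}^N I_t\,\frac{(V_t(s_{h_t})-G_t^i)^2}4 .
\end{equation}

\begin{algorithm}[h]
\caption{Blockwise primal method}
\label{alg}
\begin{algorithmic}
\STATE Input: block length $j$, number of rounds $R$, ratio $\beta\le1/2$. Let $p=\lceil H/(jR)\rceil$.
\STATE List the losses in the order $\ell_B^{\rm pol},\ell_B^{\rm val},\ell_{B-1}^{\rm pol},\dots,\ell_1^{\rm val}$.
\STATE Cut the list into at most $R$ consecutive groups of at most $2p$ losses.
\FOR{each group $\ell^{(0)},\ell^{(1)},\dots$ in order}
\STATE Submit $\frac1{2A^j}\sum_i\beta^i\ell^{(i)}$, with the variables of earlier groups fixed at their returned values.
\ENDFOR
\STATE Output the policy that follows $\pi_t$ in block $t$.
\end{algorithmic}
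\end{algorithm}

\textbf{Remarks on Algorithm~\ref{alg}.}
\textbf{(1)} The algorithm uses importance sampling \cite{precup} inside blocks and fitted iteration across them. Geometric weights let one loss imitate several sequential fits.
\textbf{(2)} Each submitted loss is an average of local losses, and the $i$th of these uses only the rewards of agent $i$. Each round is therefore an ordinary consensus minimization problem. The output is deterministic, so it factorizes over the agents.

\section{Theoretical Result}

We work under the usual conditions for off-policy learning with general function classes \cite{chenjiang,xiejiang}.

\begin{assumption}\label{ass}
i) (Completeness) $\cT_hf\in\cF_h$ for all $h$ and all $f\in\cF_{h+1}$. ii) (Coverage) $\|d_h^\pi/\mu_h\|_{\mu_h}^2\le C$ for all $h$ and all policies $\pi$.
\end{assumption}

Throughout, $\varepsilon\in(0,1)$. Our benchmark is the following known guarantee for the dual player \cite{antos,xiejiang}.

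\begin{proposition}\label{prop:dual}
Under Assumption~\ref{ass}, suppose that $f$ minimizes $\max_\rho\Phi_1(f,\rho)$ to within $\varepsilon^2/(4CH^2)$. Then the greedy policy of $f$ is $\varepsilon$-optimal.
\end{proposition}

For integers $1\le k,R\le H$, define
\[
\Gamma=\max\Big\{\frac H{kR},\sqrt{\frac HR}\Big\}.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that $q=\lfloor\Gamma/6\rfloor\ge1$, and let $b$ be an integer with $2\le b\le H^q$. There is a family of MDPs, with common state spaces and common classes $\cF_h$, that has the following properties.
\begin{enumerate}
\item[i)] There are $\mathcal O(\log H)$ agents with two actions each and a common reward. Every MDP in the family satisfies Assumption~\ref{ass}, and
\[
A\le32H^4,\quad C\le23HA^7,\quad\log|\cF_h|=\mathcal O(H^2\log H),\quad\log|\mathcal S_h|=\mathcal O(b^RH\log H).
\]
\item[ii)] Every $(k,R,M,\delta)$-primal method that $\frac14$-solves the family has $M/\delta\ge b/16$.
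\end{enumerate}
In particular, the choice $b=H^q$ gives $M/\delta\ge H^{\lfloor\Gamma/6\rfloor}/16$.
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} with $\beta=\varepsilon^2/(121CH^2)$ makes at most $R$ calls and returns an $\varepsilon$-optimal policy whenever
\[
\delta\le\frac{\beta^{2\lceil H/(jR)\rceil}}{2A^j}.
\]
For $j=\min\{k,\lceil\sqrt{H/R}\rceil\}$, it suffices that $1/\delta=2A^{2\Gamma}(121CH^2/\varepsilon^2)^{4\Gamma}$.
\end{theorem}

\begin{corollary}\label{cor}
Fix a sufficiently large constant $c$. Consider families that satisfy Assumption~\ref{ass} with $A,C,\log|\cF_h|\le H^c$. For large $H$ and all $k,R\le H$, the least cost of $\frac14$-solving the hardest such family with $R$ rounds of $k$-step losses is $H^{\Theta(\Gamma)}$.
\end{corollary}

\textbf{Remarks:}
\textbf{(1)} Take $R=M=1$. For every loss and every map from parameters to policies, some MDP in the family has a parameter with excess risk $H^{-\Omega(H/k+\sqrt H)}$ whose policy loses more than $1/4$. An $\mathcal O(1/T)$ rate to the \emph{global} minimum therefore certifies nothing until $T=H^{\Omega(\sqrt H)}$.

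\textbf{(2)} Polynomial cost forces $R=\Omega(H)$, even with whole trajectories and polynomially many losses per round. FQI thus uses the optimal order of rounds. Longer segments lower the order of the exponent until $k\approx\sqrt{H/R}$, and no further.

\textbf{(3)} The lower bound holds for a centralized learner, and hence for every communication graph and for a single agent with $A$ actions. It also applies with discount $\gamma=1-1/H$ and accuracy $1/(4e)$, because all reward arrives at step $H$ and $\gamma^{H-1}\ge1/e$.

\textbf{(4)} In the hard MDP, the reward depends on a hidden chain of \emph{links} between state coordinates. The links are weakly expressed in the data, but the controller can make them almost noiseless. The MDP also contains useless chains whose links are expressed about $H$ times more strongly. A risk is linear in the data law, so whatever it pays for a weak link, it pays $H$ times as much for a strong one. To keep a minimizer on the true chain, each link must outweigh all those beyond it by this factor. A bounded loss can afford this only for a few links.

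\textbf{(5)} The theorems concern optimization accuracy. The sample complexity of the family is polynomial. We do not cover losses that couple two or more independent trajectories, such as the kernel loss \cite{kernel}. We also leave open whether the lower bound holds with constant $A$ and $C$, or with a polynomial supremum-norm bound in Assumption~\ref{ass} ii).

\medskip
At $b=H^q$ the states in Theorem~\ref{thm:lower} have very high dimension. This has no effect on Proposition~\ref{prop:dual} or Theorem~\ref{thm:upper}. It is unavoidable, because a loss may model the raw next state.

\begin{proposition}\label{prop:mle}
Suppose that Assumption~\ref{ass} ii) holds and that each pair $(r_h,s_{h+1})$ lies in a known set of size $X$. Let $\xi=\varepsilon^2/(6CH^4)$. A normalized log-likelihood is a $1$-step loss whose $\delta$-minimizers yield $\varepsilon$-optimal policies for $\delta=\xi/\log(X/\xi)$.
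\end{proposition}

For $R=1$ and any $b\le H^q$, this costs $b\cdot\mathrm{poly}(H)$ on the family of Theorem~\ref{thm:lower}. On that family, no loss improves on maximum likelihood for the full transition model by more than a factor $\mathrm{poly}(H)$.

\section{Related work}

Baird \cite{baird} identified the double sampling problem. Sutton and Barto \cite[Section 11.6]{sutton} show that the Bellman error cannot be learned when only features of the states are observed. Our states are fully observed and the data law determines the optimal policy. The dual correction is due to Antos et al.\ \cite{antos}. It was developed for control in \cite{sbeed,chenjiang,xiejiang} and for networks in \cite{qu}. These papers show that a dual player is sufficient. To our knowledge, Theorem~\ref{thm:lower} is the first superpolynomial separation between their objective and all bounded single-trajectory losses.

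The case $R=M=1$ is a question about calibration functions \cite{steinwart}. Voelcker et al.\ \cite{voelcker} show that specific value-aware model losses are uncalibrated. Elicitation complexity \cite{frongillo} counts the parameters needed for exact consistency, whereas we allow any number of parameters and a constant error. Iterated $Q$-networks \cite{vincent} learn several Bellman updates together, using frozen targets that are refreshed over time.

Statistical lower bounds for offline learning such as \cite{foster} rely on the failure of completeness. The separations from supervised learning in \cite{golowich,rohatgi} concern exploration and computation. Our bound holds with completeness, coverage and unlimited computation. Its geometric growth of weights is related in spirit to Beigel's lower bound for perceptrons \cite{beigel}, and its adversarial tolerance follows the statistical query model \cite{kearns}. Apart from standard inequalities, the only external result we use is hypercontractivity \cite{odonnell}.

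\begin{thebibliography}{99}\small
\bibitem{antos} A.~Antos, C.~Szepesv\'ari and R.~Munos. Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. \emph{Machine Learning}, 2008.
\bibitem{baird} L.~Baird. Residual algorithms: Reinforcement learning with function approximation. \emph{ICML}, 1995.
\bibitem{beigel} R.~Beigel. Perceptrons, PP, and the polynomial hierarchy. \emph{Computational Complexity}, 1994.
\bibitem{chenjiang} J.~Chen and N.~Jiang. Information-theoretic considerations in batch reinforcement learning. \emph{ICML}, 2019.
\bibitem{sbeed} B.~Dai, A.~Shaw, L.~Li, L.~Xiao, N.~He, Z.~Liu, J.~Chen and L.~Song. SBEED: Convergent reinforcement learning with nonlinear function approximation. \emph{ICML}, 2018.
\bibitem{ernst} D.~Ernst, P.~Geurts and L.~Wehenkel. Tree-based batch mode reinforcement learning. \emph{JMLR}, 2005.
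\bibitem{kernel} Y.~Feng, L.~Li and Q.~Liu. A kernel loss for solving the Bellman equation. \emph{NeurIPS}, 2019.
\bibitem{foster} D.~Foster, A.~Krishnamurthy, D.~Simchi-Levi and Y.~Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. \emph{COLT}, 2022.
\bibitem{frongillo} R.~Frongillo and I.~Kash. Elicitation complexity of statistical properties. arXiv:1506.07212.
\bibitem{golowich} N.~Golowich, A.~Moitra and D.~Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. \emph{FOCS}, 2024.
\bibitem{hong} M.~Hong, D.~Hajinezhad and M.-M.~Zhao. Prox-PDA: The proximal primal-dual algorithm for fast distributed nonconvex optimization and learning over networks. \emph{ICML}, 2017.
\bibitem{survey} N.~Jiang and T.~Xie. Offline reinforcement learning in large state spaces: Algorithms and guarantees. arXiv:2510.04088.
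\bibitem{kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{JACM}, 1998.
\bibitem{nachum} O.~Nachum, M.~Norouzi, K.~Xu and D.~Schuurmans. Bridging the gap between value and policy based reinforcement learning. \emph{NeurIPS}, 2017.
\bibitem{odonnell} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{precup} D.~Precup, R.~Sutton and S.~Singh. Eligibility traces for off-policy policy evaluation. \emph{ICML}, 2000.
\bibitem{qu} C.~Qu, S.~Mannor, H.~Xu, Y.~Qi, L.~Song and J.~Xiong. Value propagation for decentralized networked deep multi-agent reinforcement learning. \emph{NeurIPS}, 2019. arXiv:1901.09326.
\bibitem{rohatgi} D.~Rohatgi and D.~Foster. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. \emph{COLT}, 2025.
\bibitem{steinwart} I.~Steinwart. How to compare different loss functions and their risks. \emph{Constructive Approximation}, 2007.
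\bibitem{sutton} R.~Sutton and A.~Barto. \emph{Reinforcement Learning: An Introduction}, second edition. MIT Press, 2018.
\bibitem{vincent} T.~Vincent, D.~Palenicek, B.~Belousov, J.~Peters and C.~D'Eramo. Iterated $Q$-network: Beyond one-step Bellman updates in deep reinforcement learning. \emph{TMLR}, 2025.
\bibitem{voelcker} C.~Voelcker, A.~Pedan, A.~Ahmadian, R.~Abachi, I.~Gilitschenski and A.-m.~Farahmand. Calibrated value-aware model learning with probabilistic environment models. \emph{ICML}, 2025.
\bibitem{xiejiang} T.~Xie and N.~Jiang. $Q^*$ approximation schemes for batch reinforcement learning: A theoretical comparison. \emph{UAI}, 2020.
\end{thebibliography}

\appendix

\section{Details on the Hard Instances}\label{app:A}

Let $m$ be the least power of two with $m\ge H$. Since $H\ge\Gamma\ge6$, we have $m\ge8$. Put
\[
n=m^4,\qquad A=2n,\qquad L=qR+1,\qquad D=\min\{k,q+1\},\qquad K=Lb^R.
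\]
We identify the joint actions of $\log_2A$ binary agents with $\Z_A$. We have
\begin{equation}\label{eq:fit}
(2L+2)D\le H.
\end{equation}
Indeed, $2L+2\le6qR$. If $\Gamma=H/(kR)$, then $6qRk\le H$. If $\Gamma=\sqrt{H/R}$, then $6qR(q+1)\le12q^2R\le H$.

\subsection{Wirings}

There are columns $0,\dots,L$, each with $K$ \emph{registers}. A \emph{link} goes from a register in column $l-1$ to a register in column $l$. It has a \emph{label} $(c,e)\in\Z_n^2$ and a \emph{strength}, which is one of
\[
w_{\mathsf S}=\frac1{2m}\quad\text{(strong)},\qquad w_{\mathsf W}=\frac{w_{\mathsf S}}m\quad\text{(weak)}.
\]
A \emph{wiring} $\omega$ is a set of links in which each register has at most one incoming and at most one outgoing link. The family has one MDP for each wiring.

When a column $l\ge1$ is understood, $\sigma(i)$, $w_i$ and $(c_i,e_i)$ denote the source, strength and label of the link entering its register $i$. If there is no such link, we set $w_i=0$ and the other quantities play no role. Define
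\[
\kappa(w)=\frac w{w+(1-w)/n}.
\]

\subsection{Dynamics}

By \eqref{eq:fit}, we can fix a partition of the $H$ steps into consecutive \emph{phases}
\[
\mathsf I,\ \mathsf U_0,\ \mathsf Z_1,\ \mathsf U_1,\ \dots,\ \mathsf Z_L,\ \mathsf U_L,
\]
each of length at least $D$. A state is \emph{asleep}, \emph{dead} or \emph{awake}. An awake state carries a \emph{content}. The content is $u$ in phase $\mathsf I$, $(y,u)$ in $\mathsf U_l$, and $(y,z)$ in $\mathsf Z_l$, where $y,z\in\Z_n^K$ and $u\in\Z_A^K$. In phases $\mathsf U_l$ and $\mathsf Z_{l+1}$, the vector $y$ holds the values of the registers in column $l$.

The \emph{reference law} $\nu$ of the content in a phase has independent coordinates. The coordinates of $y$ and $u$ are uniform. In phase $\mathsf Z_l$,
\[
z_i\sim w_i\,\one_{c_i}+(1-w_i)\,\Unif(\Z_n),
\]
where $\one_c$ is the point mass at $c$ and the links are those entering column $l$.

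The initial state is awake with content drawn from $\nu$ with probability $1/2$, and asleep otherwise. A state that is asleep at step $h<H$ wakes at step $h+1$ with probability $1/(H-h)$, with content drawn from $\nu$. Otherwise it stays asleep. Thus each step is the first awake step with probability at least $1/(2H)$. A dead state stays dead.

At a step that is not the last of its phase, an awake state keeps its content if $a=0$ and becomes dead otherwise. At the last step of each phase before $\mathsf U_L$, an awake state makes a \emph{move}. The moves act independently on the coordinates $i$, as follows.
\begin{itemize}
\item $\mathsf I\to\mathsf U_0$. Set $y_i=(u_i+a)\bmod n$. Draw a fresh uniform $u$.
\item $\mathsf U_{l-1}\to\mathsf Z_l$. Keep $y$, and view $u_i+a$ in $\{0,\dots,2n-1\}$. If $u_i+a<n$, set $z_i=u_i+a$. Otherwise draw
\begin{equation}\label{eq:tag}
z_i\sim 2w_i\,\one_{c_i}+(1-2w_i)\,\Unif(\Z_n).
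\end{equation}
\item $\mathsf Z_l\to\mathsf U_l$. The action is ignored. If $z_i=c_i$, then with probability $\kappa(w_i)$ set $y_i'=y_{\sigma(i)}+e_i$. In all other cases draw $y_i'$ uniformly. The new content is $y'$ with a fresh uniform $u$.
\end{itemize}
At step $H$, every agent receives reward $1$ if the state is awake and $y_1=0$. All other rewards are $0$, and $s_{H+1}$ is a fixed terminal state. Clearly $A\le32H^4$ and $\log|\mathcal S_h|=\mathcal O(K\log H)$.

We record two computations. In the second move, for each fixed action and uniform $u$, the vector $z$ has its reference law. In the third move, if $z$ has its reference law, then given $y$ the pairs $(z_i,y_i')$ are independent with
\begin{equation}\label{eq:copy}
(z_i,y_i')\sim w_i\,\one_{(c_i,\;y_{\sigma(i)}+e_i)}+(1-w_i)\,\Unif(\Z_n^2).
\end{equation}
This holds because $\Pr[z_i=c_i]\,\kappa(w_i)=w_i$, which leaves mass $(1-w_i)/n$ on each value of $z_i$. Distinct links have distinct sources, so a uniform $y$ gives a uniform $y'$. Hence \emph{each move, with any fixed action, maps the reference law to the reference law}.

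\subsection{Completeness}

Define $\cF_{H+1}=\{0\}$ and $\cF_h=\{\cT_h^\omega f: f\in\cF_{h+1},\ \omega\text{ a wiring}\}$. These classes are $[0,1]$-valued and satisfy Assumption~\ref{ass} i) for every wiring.

\begin{lemma}\label{lem:size}
$|\cF_h|\le(1+2Kn^2)^H$. Hence $\log|\cF_h|=\mathcal O(H^2\log H)$.
\end{lemma}

\begin{proof}
We show by backward induction that for $f\in\cF_h$, the function $V_f$ vanishes at the dead state and has the following form on awake states. In $\mathsf U_l$ it is $\phi(y_i)$ for one register $i$. In $\mathsf Z_l$ it is $\psi(z_i,y_{i'})$ for one pair $i,i'$. In $\mathsf I$ it is constant.

At step $H$ it is $\one[y_1=0]$. A step inside a phase preserves the form, because $V_f\ge0$ makes action $0$ optimal. The backup of $\phi(y_i')$ through $\mathsf Z_l\to\mathsf U_l$ is
\[
\bar\phi+\one[z_i=c_i]\,\kappa(w_i)\big(\phi(y_{\sigma(i)}+e_i)-\bar\phi\big),
\]
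where $\bar\phi$ is the uniform average of $\phi$. In the move $\mathsf U_{l-1}\to\mathsf Z_l$, for every $u$, each value of $z_i$ is forced by some action. So the backup of $\psi(z_i,y_{i'})$, maximized over actions, is $\max_{z\in\Z_n}\psi(z,y_{i'})$. Finally, the backup of $\phi(y_i)$ through $\mathsf I\to\mathsf U_0$ has maximum $\max\phi$. This proves the claim.

In each case $\cT_h^\omega f$ depends on $\omega$ through at most the link entering register $i$ of column $l$, and this register is determined by $f$. This is also true at the asleep state, where only $\E_\nu V_f$ involves $\omega$. There are $1+2Kn^2$ possibilities for that link, so $|\cF_h|\le(1+2Kn^2)|\cF_{h+1}|$. The last assertion follows from $K\le LH^{qR}\le H^L$.
\end{proof}

\subsection{Coverage}

Let $\mathsf N_w$ be the noise operator on functions on $\Z_n^K$ that keeps each coordinate with probability $w$ and resamples it uniformly otherwise. The General Hypercontractivity Theorem \cite[Chapter 10]{odonnell} gives, for norms under the uniform law,
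\begin{equation}\label{eq:hyper}
\|\mathsf N_wg\|_4\le\|g\|_2\qquad\text{for all $g$, whenever }0\le w\le n^{-1/4}/\sqrt3 .
\end{equation}
This condition holds for $w=w_{\mathsf S}$.

\begin{lemma}\label{lem:cover}
For every wiring, Assumption~\ref{ass} ii) holds with $C=23HA^7$.
\end{lemma}

\begin{proof}
Fix a policy. A run \emph{enters} a phase at its first awake step in that phase, if there is one. The content does not change within a phase. So the sub-probability law of the awake state at any step is dominated by that of the content on entry.

On entry to $\mathsf U_l$ the vector $u$ is fresh. The entry law therefore has a density $\alpha_l(y)$ with respect to $\nu$, and $\|\alpha_l\|_1\le1$. Bound the probability of each action by $1$ and sum over the $A$ actions. Waking adds density at most $1$. This gives $\alpha_0\le A+1$, and it shows that the entry law of $\mathsf Z_{l+1}$ has density at most $A\alpha_l(y)+1$ with respect to $\nu$.

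By \eqref{eq:copy}, the next move acts on a density that depends only on $y$ as follows. It keeps each coordinate with some probability at most $w_{\mathsf S}$, resamples it otherwise, and then permutes and shifts the coordinates. This operator is $\mathsf N_{w_{\mathsf S}}$ followed by an $L^4$ contraction. By \eqref{eq:hyper} and H\"older's inequality,
\[
\|\alpha_{l+1}\|_4\le A\|\alpha_l\|_2+2,\qquad
\|\alpha_{l+1}\|_2\le\|\alpha_{l+1}\|_1^{1/3}\|\alpha_{l+1}\|_4^{2/3}\le(A\|\alpha_l\|_2+2)^{2/3}.
\]
Since $(2A^3+2)^{2/3}\le2A^2$, induction gives $\|\alpha_l\|_2\le2A^2$. At every step, the density of the awake state thus has $L^2(\nu)$ norm at most $3A^3$.

The data actions are uniform, so $\|d_h^\pi/\mu_h\|^2_{\mu_h}\le A\sum_sd_h^\pi(s)^2/\mu_h(s)$. On awake states $\mu_h\ge\nu/(2H)$, so they contribute at most $18HA^6$ to the sum. The asleep state has the same probability under all policies and contributes at most $1$. The dead state is reachable only after a step that is not the last of its phase. It then has data probability at least $1/(4H)$ and contributes at most $4H$.
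\end{proof}

This proves Theorem~\ref{thm:lower} i).

\section{Proof of the Lower Bound}

\subsection{Linearity of the risk}

Write $\cL_\omega$ for the risk of a loss in the MDP with wiring $\omega$.

\begin{lemma}\label{lem:linear}
For every $k$-step loss there are numbers $\tL_\omega(\theta)\in[0,1]$ with $0\le\cL_\omega(\theta)-\tL_\omega(\theta)\le m^{-q}$ such that, for every $\theta$ and every link, with the other links fixed:
\begin{enumerate}
\item[(a)] $\tL_{\rm weak}(\theta)=\frac1m\tL_{\rm strong}(\theta)+(1-\frac1m)\tL_{\rm absent}(\theta)$, where the weak and strong versions have the same label;
\item[(b)] the average of $\tL_\omega(\theta)$ over a uniform label of the link is $\tL_{\rm absent}(\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{skeleton} of a data trajectory consists of its actions and its first awake step. Its law does not depend on $\omega$, and it determines the steps at which the state is asleep, awake or dead. Condition on the skeleton. Waking draws from $\nu$ and moves preserve $\nu$, so every content that occurs has its reference law.

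Consider the joint law of the contents before and after one move. For $\mathsf I\to\mathsf U_0$ it does not involve $\omega$. For $\mathsf U_{l-1}\to\mathsf Z_l$, given the uniform pair $(y,u)$, it is a product of fixed point masses and factors \eqref{eq:tag}. For $\mathsf Z_l\to\mathsf U_l$, given the uniform vectors $y$ and $u$, it is a product of factors \eqref{eq:copy}. Each link appears in at most one factor. That factor is affine in the strength, and its average over the label is its value at strength $0$. So (a) and (b) hold for the expectation of any function of the skeleton and of at most two consecutive contents.

If $D=k$, moves are at least $k$ steps apart, so each segment $\tau_{h:h+k}$ contains at most one move. Every term $\ell_h$ is then a function of this kind, and we take $\tL=\cL$.

Otherwise $D=q+1$. Let $\mathcal G$ be the event that the trajectory contains at most one move, which depends only on the skeleton. Take $\tL_\omega(\theta)=\E[\ell(\theta;\tau)\one_{\mathcal G}]$. A second move requires action $0$ at the $q$ or more non-final steps of the phase that follows the first awake phase. Thus $\Pr[\mathcal G^c]\le A^{-q}\le m^{-q}$.
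\end{proof}

Put $\Lambda(\omega)=\inf_\theta\tL_\omega(\theta)\in[0,1]$. An infimum of averages is at least the average of the infima, so Lemma~\ref{lem:linear} has two consequences.
\begin{enumerate}
\item[(P1)] $\Lambda_{\rm weak}\ge\frac1m\Lambda_{\rm strong}+(1-\frac1m)\Lambda_{\rm absent}$ for each link.
\item[(P2)] Adding links with independent uniform labels does not increase the expectation of $\Lambda$.
\end{enumerate}
Together they show that making a uniformly labelled weak link strong does not increase the expectation of $\Lambda$.

\subsection{The random wiring}

The \emph{main path} $v_0\to v_1\to\dots\to v_L$ has $L$ weak links and ends at register $1$ of column $L$. A \emph{bundle} consists of $L-1$ paths of strong links, one from column $0$ to column $l$ for each $l=1,\dots,L-1$.

Draw independent uniform digits $g_1,\dots,g_R\in\{0,\dots,b-1\}$. \emph{Batch} $t$ consists of $g_tb_t$ bundles, where $b_t=b^{R-t}$. The wiring $\omega$ is the union of the main path and the $R$ batches. All paths are vertex-disjoint and placed uniformly at random, and all labels are independent and uniform. There is room for the main path and $b^R$ bundles, since $1+(L-1)b^R\le K$.

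Let $\omega_t$ consist of the last $tq$ links of the main path and batches $1,\dots,t$. Let $\mathcal H_t=(g_1,\omega_1,\dots,g_t,\omega_t)$. Since $L=qR+1$, the link $v_0\to v_1$ is not in $\omega_R$. We will answer the losses of round $t$ using only $\omega_t$.

\begin{lemma}\label{lem:round}
Condition on $\mathcal H_{t-1}$ and fix a $k$-step loss. Let $\theta$ be a function of $\omega_t$ with $\tL_{\omega_t}(\theta)\le\Lambda(\omega_t)+1/b$. Then
\[
\E\big[\cL_\omega(\theta)-\inf\cL_\omega\big]\le4/b .
\]
\end{lemma}

\begin{proof}
The labels of the links in $\omega\setminus\omega_t$ are uniform and independent of $\mathcal H_t$ and of all positions. By Lemma~\ref{lem:linear}(b), $\E\,\tL_\omega(\theta)=\E\,\tL_{\omega_t}(\theta)$. Since $m^{-q}\le1/b$, we obtain
\[
\E\big[\cL_\omega(\theta)-\inf\cL_\omega\big]\le\frac2b+\E\Lambda(\omega_t)-\E\Lambda(\omega).
\]
It remains to bound the last difference by $2/b$.

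The part of the main path in $\omega_{t-1}$ starts in column $p=L-(t-1)q\ge q+1$. For a word $\mathbf w\in\{\mathsf W,\mathsf S,0\}^p$ and an integer $0\le x\le bb_t$, extend $\omega_{t-1}$ as follows. Continue the main path back to column $0$, making the $i$th new link weak, strong or absent according to the $i$th letter of $\mathbf w$. Also add $x$ bundles. Choose the new registers uniformly without repetition among the unused ones, and choose all new labels uniformly. Let $\Psi(\mathbf w;x)$ be the expectation of $\Lambda$ for the result. Put
\[
X_i(x)=\Psi(\mathsf W^i\mathsf S^{p-i};x),\qquad Y(x)=\Psi(\mathsf W^q0^{p-q};x).
\]
By (P2), $Y$ is nonincreasing.

Let $1\le i\le q$ and $x<bb_t$. Applying (P1) to the $i$th new link gives
\[
X_i(x)\ge\tfrac1mX_{i-1}(x)+\big(1-\tfrac1m\big)\Psi(\mathsf W^{i-1}\,0\,\mathsf S^{p-i};x).
\]
In the last term, the strong links of the word form a path from column $0$ to column $p-i$, where $1\le p-i\le L-1$. This path is detached from the main path and uniformly placed. It has the same law as the path of that length in one more bundle. By (P2), we may add the other paths of that bundle and then extend the weak part of the main path. This gives
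\[
\Psi(\mathsf W^{i-1}\,0\,\mathsf S^{p-i};x)\ge\Psi(\mathsf W^{i-1}0^{p-i+1};x+1)\ge Y(x+1).
\]
Hence $X_i(x)-Y(x+1)\ge\frac1m\big(X_{i-1}(x)-Y(x+1)\big)$. Iterating from $X_0(x)-Y(x+1)\ge-1$ yields $X_q(x)\ge Y(x+1)-m^{-q}$. Strengthening links does not increase $\Psi$, so
\begin{equation}\label{eq:key}
X_p(x)\ge X_q(x)\ge Y(x+1)-m^{-q}.
\end{equation}

The number of bundles in $\omega\setminus\omega_{t-1}$ is $x=\sum_{t'\ge t}g_{t'}b_{t'}$, and $x+1\le(g_t+1)b_t$. By construction, $\E\Lambda(\omega)=\E X_p(x)$ and $\E\Lambda(\omega_t)=\E Y(g_tb_t)$. By \eqref{eq:key} and the monotonicity of $Y$,
\[
\E\Lambda(\omega_t)-\E\Lambda(\omega)\le m^{-q}+\frac1b\sum_{g=0}^{b-1}\Big(Y(gb_t)-Y((g+1)b_t)\Big)\le m^{-q}+\frac1b\le\frac2b.\qedhere
\]
\end{proof}

\subsection{The hidden link determines the policy}

Let $J_0(\pi)$ be the expected reward of $\pi$ given that the initial state is awake. Write $(c^l,e^l)$ for the label of the link $v_{l-1}\to v_l$.

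\begin{lemma}\label{lem:value}
If a policy $\hat\pi$ is a function of $\mathcal H_R$, then it is $\frac14$-optimal for $\omega$ with probability at most $1/4$.
\end{lemma}

\begin{proof}
A policy that knows $\omega$ can play $0$ inside phases, set $y_{v_0}=-(e^1+\dots+e^L)$ in the first move, and force $z_{v_l}=c^l$ on entry to each $\mathsf Z_l$. It is rewarded if all $L$ links copy. We have $1-\kappa(w_{\mathsf W})\le1/(nw_{\mathsf W})=2/m^2$ and $2L\le H\le m$. So this policy has $J_0\ge1-1/m\ge7/8$. An optimal policy is optimal from every initial state, and the initial state is awake with probability $1/2$. A $\frac14$-optimal policy therefore has $J_0\ge3/8$.

Now condition on everything except $e^1$. This fixes $\hat\pi$ and leaves $e^1$ uniform. In a run that starts awake, call column $l\ge1$ \emph{good} if the run enters $\mathsf U_l$ with $y_{v_l}+e^{l+1}+\dots+e^L=0$. A reward requires column $L$ to be good.

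Nothing before the move $\mathsf Z_1\to\mathsf U_1$ depends on $e^1$. That move sets register $v_1$ either to $y_{v_0}+e^1$ or to a fresh uniform value. So, on average over $e^1$, column $1$ is good with probability at most $1/n$. If $l\ge2$ and column $l-1$ is not good, then column $l$ can become good only through a fresh uniform value, which has probability at most $1/n$. Thus $\E J_0(\hat\pi)\le L/n$. By Markov's inequality, $\Pr[J_0(\hat\pi)\ge3/8]\le8L/(3n)\le1/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower} ii)}

Fix the private randomness of the method. Answer each loss of round $t$ by a $(1/b)$-minimizer of $\tL_{\omega_t}$, chosen by a fixed rule. By induction, the losses of round $t$ are functions of $\mathcal H_{t-1}$, and the output $\hat\pi$ is a function of $\mathcal H_R$.

By Lemma~\ref{lem:round} and Markov's inequality, given $\mathcal H_{t-1}$, each answer of round $t$ fails to be a $\delta$-minimizer for $\omega$ with probability at most $4/(b\delta)$. At most $M$ losses are submitted. So some answer fails with probability at most $4M/(b\delta)$.

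For each outcome of the random construction, consider the rule that gives the above answer when it is a $\delta$-minimizer and an arbitrary $\delta$-minimizer otherwise. This rule is admissible, so under it the method succeeds with probability at least $1/2$ over its private randomness. The run under this rule equals the run above unless some answer fails. Averaging over all randomness and using Lemma~\ref{lem:value},
\[
\frac12\le\frac14+\frac{4M}{b\delta}.
\]
Hence $M/\delta\ge b/16$.\qed

\section{Proofs of the Upper Bounds}

\subsection{Proof of Theorem~\ref{thm:upper}}

We have $G_t^i\in[0,2]$, $I_t\in[0,A^j]$ and $\E I_t=1$. So each loss in \eqref{eq:block} takes values in $[0,A^j]$ and has risk in $[0,1]$. Since $\beta\le1/2$, every submitted function is a $k$-step loss.

Each loss in the list has its own variable, $\pi_t$ or $V_t$, and involves no variable of a later loss. Consider a returned $\delta$-minimizer. Let $\epsilon_i$ be the largest decrease in the risk of $\ell^{(i)}$ that can be obtained by changing only its own variable. Such a change leaves the earlier terms fixed and raises the weighted later terms by at most $\sum_{i'>i}\beta^{i'}\le2\beta^{i+1}$. Therefore
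\[
\beta^i\epsilon_i\le2\beta^{i+1}+2A^j\delta\le2\beta^{i+1}+\beta^{2p}\le3\beta^{i+1},\qquad\text{so }\epsilon_i\le3\beta .
\]

Let $\pi_t,V_t$ be the returned variables and $\hat\pi$ the output. Let $W_t(s)$ be the expectation of $\frac1N\sum_iG_t^i$ when $\pi_t$ is followed from $s_{h_t}=s$. Let $W_t^*(s)$ be the maximum of this expectation over all policies. Apply completeness repeatedly to a function $f\in\cF_{h_{t+1}}$ with $V_f=V_{t+1}$. This shows that $W_t^*$ is an allowed value of $V_t$, and that one allowed value of $\pi_t$ attains it at every state.

By importance sampling, the risk of $\ell_t^{\rm pol}$ is $1-\frac12\E_{\mu_{h_t}}W_t$. As a function of $V_t$, the risk of $\ell_t^{\rm val}$ is $\frac14\|V_t-W_t\|^2_{\mu_{h_t}}$ plus a constant. Since $0\le W_t^*-W_t\le1$, we obtain
\[
\|W_t^*-W_t\|^2_{\mu_{h_t}}\le\E_{\mu_{h_t}}[W_t^*-W_t]\le6\beta,\qquad
\|V_t-W_t\|^2_{\mu_{h_t}}\le6\beta+12\beta=18\beta .
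\]
Let $\pi^*$ be optimal. Telescoping over the blocks gives
\[
J^*-\E V_1(s_1)\le\sum_t\E_{\pi^*}(W_t^*-V_t)(s_{h_t}),\qquad
J(\hat\pi)-\E V_1(s_1)=\sum_t\E_{\hat\pi}(W_t-V_t)(s_{h_t}).
\]
By the Cauchy--Schwarz inequality and coverage,
\[
J^*-J(\hat\pi)\le H\sqrt C\big(\sqrt{6\beta}+2\sqrt{18\beta}\big)\le11H\sqrt{C\beta}=\varepsilon .
\]
Finally, $\Gamma\ge1$, and the stated $j$ satisfies $j\le2\Gamma$ and $\lceil H/(jR)\rceil\le2\Gamma$.\qed

\subsection{Proof of Corollary~\ref{cor}}

Theorem~\ref{thm:upper} gives cost $H^{\mathcal O(\Gamma)}$. For $\Gamma\ge12$, Theorem~\ref{thm:lower} gives cost $H^{\Omega(\Gamma)}$. For $\Gamma<12$, it suffices to show that the cost is at least $\sqrt H$ on some family. Take the family of Theorem~\ref{thm:lower} for $\lfloor\sqrt H\rfloor$ rounds, with the largest $b$. A method with $M\ge\sqrt H$ has cost at least $\sqrt H$. A method with $M<\sqrt H$ uses at most $\lfloor\sqrt H\rfloor$ nonempty rounds, so its cost is $H^{\Omega(H^{1/4})}$.\qed

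\subsection{Proofs of Propositions~\ref{prop:dual} and~\ref{prop:mle}}

Both proofs are standard and are included for completeness. Take any functions $f_h$ with $f_{H+1}=0$, and let $\pi_f$ be their greedy policy. Telescoping as in \cite{xiejiang} gives
\[
J(\pi)-\E V_{f_1}(s_1)\le\sum_h\E_{d_h^\pi}[\cT_hf_{h+1}-f_h]
\]
for every $\pi$, with equality for $\pi_f$. By the Cauchy--Schwarz inequality and coverage,
\begin{equation}\label{eq:tel}
J^*-J(\pi_f)\le2H\sqrt{C\,\mathcal E(f)},\qquad\mathcal E(f)=\frac1H\sum_h\|f_h-\cT_hf_{h+1}\|_{\mu_h}^2 .
\end{equation}

\emph{Proposition~\ref{prop:dual}.} By completeness, $\rho_h=\cT_hf_{h+1}$ is allowed in \eqref{eq:pd}, and it is the conditional mean of $y_h$. Hence $\max_\rho\Phi_1(f,\rho)=\mathcal E(f)$. Completeness also gives $\min_f\mathcal E(f)=0$. Now apply \eqref{eq:tel}.\qed

\emph{Proposition~\ref{prop:mle}.} Let $\theta$ range over all kernels $\theta_h(r,s'\mid s,a)$ whose entries are at least $\xi/X$, and put
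\[
\ell(\theta;\tau)=-\frac1{H\log(X/\xi)}\sum_h\log\theta_h(r_h,s_{h+1}\mid s_h,a_h)\in[0,1].
\]
Let $P_h$ be the true kernel. The kernel $(1-\xi)P_h+\xi\,\Unif$ is allowed, and the divergence from $P_h$ to it is at most $-\log(1-\xi)\le2\xi$. So a $\delta$-minimizer satisfies $\frac1H\sum_h\E_{\mu_h}\mathrm{KL}(P_h\|\theta_h)\le3\xi$. Let $f$ be the optimal action-value function of the model $\theta$. Since $r+V_{f_{h+1}}(s')\in[0,H]$, we have $|f_h-\cT_hf_{h+1}|\le H\cdot\mathrm{TV}(P_h,\theta_h)$. Pinsker's inequality gives $\mathcal E(f)\le\frac32H^2\xi=\varepsilon^2/(4CH^2)$. Now apply \eqref{eq:tel}.\qed

\end{document}
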